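# Minimax Rates for Kronecker Product Expansions of Covariance Matrices without Gaussian Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsiligkaridis and Hero showed that a $pq\times pq$ covariance matrix that is a sum of $r$ Kronecker products can be estimated from $n$ Gaussian observations with squared Frobenius error of order about $r(p^2+q^2)/n$. Their method is permuted rank-penalized least squares (PRLS). This paper studies how far the Gaussian hypothesis can be weakened. Let $p\le q$ and $r\le p^2$, and let the data be i.i.d. with zero mean and a covariance of spectral norm at most one. Suppose every linear functional of the data has kurtosis at most $\kappa$, where $\kappa\ge 9$. We prove that the minimax risk is then $\min\{pq,\ \kappa\sqrt r\,pq^2/n\}$ up to absolute constants, for every $n$. The same rate, with $\kappa$ replaced by a constant, holds for sub-exponential data. It exceeds the Gaussian rate by a factor of up to $p/\sqrt r$, and it grows like the square root of the number of terms. A truncated version of PRLS attains it, while the usual choice of penalty can lose a further factor $\sqrt r$. For tails of type $\exp(-t^\alpha)$ with fixed $1\le\alpha<2$ and bounded $r$, the minimax risk has order $\min\{pq,\ p^{2/\alpha-1}q^2/n\}$. For sub-Gaussian tails the loss is at most a squared logarithm.

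**Index Terms.** Structured covariance estimation, separation rank, minimax lower bounds, heavy tails, singular value thresholding.

## I. Introduction

Covariance matrices of spatio-temporal data often have far more entries than there are observations. When $q$ sensors are recorded at $p$ times, a common remedy is the model

$$\Sigma_0=\sum_{j=1}^r A_j\otimes B_j,\qquad A_j\in\mathbb R^{p\times p},\quad B_j\in\mathbb R^{q\times q}.\tag{1}$$

The least possible $r$ is the *separation rank*. It is the ordinary rank of a rearrangement of $\Sigma_0$ [2]. Tsiligkaridis and Hero [1] introduced PRLS, which soft-thresholds the singular values of the rearranged sample covariance matrix (SCM). For Gaussian data, $\|\Sigma_0\|_2\le1$ and $n$ large enough, they bounded its squared Frobenius error by a multiple of $r(p^2+q^2+\log\max(p,q,n))/n$. The corresponding rate for the SCM is $p^2q^2/n$.

Later work relaxed the Gaussian hypothesis in several ways. Puchkin and Rakhuba [3] proved a dimension-free bound under a Hanson–Wright type condition, which asks all quadratic forms of the data to concentrate like Gaussian ones. The extension to tensor trains [4] uses the same condition. Masak, Sarkar and Panaretos [5] assume only four moments, but their bound is a multiple of the Frobenius error of the SCM and gives no gain in dimension. Single Kronecker products under moment conditions are treated in [6], [7], and algorithms for elliptical data appear in [8], [9].

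For unstructured covariance matrices, bounded kurtosis of the one-dimensional projections suffices to recover the Gaussian rates. This is elementary in Frobenius norm, and it also holds in spectral norm [10], [11]. One might therefore expect a robust form of PRLS to keep the rate of [1].

Our main result is that no estimator keeps it. Take $p\le q$ and $\|\Sigma_0\|_2\le 1$. Under a kurtosis bound $\kappa\ge9$, the minimax mean-square error (MSE) has order

$$\min\Big\{pq,\ \frac{\kappa\sqrt r\,pq^2}{n}\Big\}.\tag{2}$$

To our knowledge, neither the lower nor the upper bound was known. The rate does not count parameters: the model has order $rq^2$ of them, yet quadrupling $r$ only doubles the risk. The reason is that the Gaussian rate relies on the rows of an observation acting as replicates. Uncorrelated rows need not be independent. They can all be multiples of one random vector even when every projection has exponential tails.

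We also study tails of type $\exp(-t^\alpha)$. For $1\le\alpha<2$, the lower bound exceeds the Gaussian rate by the factor $(p/\sqrt r)^{2/\alpha-1}$, until it reaches the trivial level $pq$. This is sharp when $\alpha=1$ or $r$ is bounded. For $1<\alpha<2$ and growing $r$, our bounds leave a gap in the power of $r$.

Section II fixes notation. Section III defines the estimator and gives a dimension-free oracle inequality. Section IV states the minimax rates. Section V works out two examples, and Section VI lists open questions. All proofs are in the appendices.

## II. Notation

Throughout, $p\le q$ and $1\le r\le p^2$; the case $p>q$ follows by exchanging the factors. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_k$ for the $k$th largest singular value. The Euclidean norm of a vector is $|\cdot|$, and $\|\xi\|_{L_s}=(\mathbb E|\xi|^s)^{1/s}$. The letters $c,C$ denote positive absolute constants unless they carry parameters as subscripts.

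The observations $z_1,\dots,z_n$ are independent copies of a zero-mean vector $z\in\mathbb R^{pq}$ with covariance $\Sigma_0$. We identify $z$ with the $p\times q$ matrix $X_{ik}=z_{(i-1)q+k}$. The permutation operator $\mathcal R:\mathbb R^{pq\times pq}\to\mathbb R^{p^2\times q^2}$ is

$$\mathcal R(M)_{(i,j),(k,l)}=M_{(i,k),(j,l)}.$$

It is a Frobenius isometry and agrees with the operator of [1] up to the order of the columns. Put

$$R_0=\mathcal R(\Sigma_0),\qquad Y=\mathcal R(zz^T)=X\otimes X,\qquad \hat R_n=\frac1n\sum_{t=1}^nY_t,\qquad \Delta_n=\hat R_n-R_0 .$$

Viewed as a map between spaces of matrices, $Y$ sends $B$ to $XBX^T$, and $Y^T$ sends $A$ to $X^TAX$. The partial traces of $\Sigma_0$ are $\Sigma_{(1)}=\mathbb E XX^T$ and $\Sigma_{(2)}=\mathbb E X^TX$.

We consider two conditions on the projections of $z$:

$$\mathbb E\langle z,v\rangle^4\le\kappa\,(v^T\Sigma_0v)^2\quad\text{for all }v,\tag{3}$$

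$$\|\langle z,v\rangle\|_{L_s}\le Ks^{1/\alpha}(v^T\Sigma_0v)^{1/2}\quad\text{for all }v\text{ and all }s\ge2.\tag{4}$$

Here $1\le\alpha\le2$. The case $\alpha=1$ is sub-exponential and the case $\alpha=2$ is sub-Gaussian. Condition (4) implies (3) with $\kappa=(4K)^4$. We set

$$\beta=2/\alpha-1\in[0,1].$$

Among the zero-mean laws with $\|\Sigma_0\|_2\le1$ and $\operatorname{rank}R_0\le r$, let $\mathcal K_\kappa(r)$ consist of those satisfying (3), and $\mathcal T_{\alpha,K}(r)$ of those satisfying (4). The minimax risk over a class $\mathcal P$ is

$$\mathcal M_n(\mathcal P)=\inf_{\hat\Sigma}\ \sup_{\mathcal P}\ \mathbb E\|\hat\Sigma-\Sigma_0\|_F^2 .$$

On both classes the zero estimator has risk at most $pq$.

## III. Truncated Permuted Rank-penalized Least Squares

Define

$$\mathcal S_\lambda(M)=\arg\min_R\ \|M-R\|_F^2+\lambda\|R\|_* .$$

This map replaces each singular value $\sigma$ of $M$ by $(\sigma-\lambda/2)_+$. The PRLS estimator is $\hat\Sigma_n^\lambda=\mathcal R^{-1}\mathcal S_\lambda(\hat R_n)$. Its analyses in [1], [3] rest on the following deterministic inequality [1, Thm. 2], which goes back to [12]. If $\lambda\ge2\|M-R_0\|_2$, then for every $r$,

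$$\|\mathcal S_\lambda(M)-R_0\|_F^2\le e_r+\frac{(1+\sqrt2)^2}{4}\lambda^2r,\qquad e_r=\sum_{k>r}\sigma_k^2(R_0).\tag{5}$$

A penalty that dominates the spectral norm of the noise thus gives a bound linear in $r$. To reach (2) we use a smaller penalty and control the noise that survives it. For $\tau>0$, define

$$\hat\Sigma_n^{[\tau]}=\mathcal R^{-1}\,\mathcal S_{4\tau/n}\Big(\frac1n\sum_{t=1}^nY_t\,\mathbf 1\{|z_t|^2\le\tau\}\Big).\tag{6}$$

Discarding long observations is a standard device; see [10]. Here one parameter sets both the truncation and the penalty, and the estimator requires one singular value decomposition. Its error is governed by

$$\Omega=\|\Sigma_{(1)}\|_F^2+\|\Sigma_{(2)}\|_F^2+\|\Sigma_0\|_F\operatorname{tr}\Sigma_0 .$$

**Theorem 1** (Oracle Inequality under Bounded Kurtosis). *Assume (3), with $\Sigma_0$ arbitrary. For all $n\ge1$, $r\ge1$ and $\tau>0$,*

$$\mathbb E\|\hat\Sigma_n^{[\tau]}-\Sigma_0\|_F^2\le2e_r+\frac{47\,r\tau^2}{n^2}+\frac{4\kappa^2\Omega^2}{\tau^2}.$$

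*In particular, if $\bar\Omega\ge\Omega$ and $\tau^2=n\kappa\bar\Omega/\sqrt r$, the risk is at most $2e_r+51\,\kappa\sqrt r\,\bar\Omega/n$.*

*Proof:* See Appendix A. ∎

The bound contains no explicit dimension and no logarithm. For $\Sigma_0=A\otimes B$ with positive semidefinite factors, $\Omega$ has the order of $\|A\|_F^2(\operatorname{tr}B)^2+(\operatorname{tr}A)^2\|B\|_F^2$. The corresponding quantity for the SCM is $(\operatorname{tr}A)^2(\operatorname{tr}B)^2$.

If $\|\Sigma_0\|_2\le1$, then $\Sigma_{(1)}\preceq qI_p$ and $\Sigma_{(2)}\preceq pI_q$, so

$$\Omega\le pq^2+p^2q+(pq)^{3/2}\le3pq^2.\tag{7}$$

## IV. High Dimensional Minimax Rates

### A. Lower Bound for Arbitrary Estimators

We first construct the hard distributions. Set

$$a=\lfloor\sqrt r\rfloor,\qquad b=\lfloor p/a\rfloor,\qquad m=\lceil b^{1-\beta}\rceil,\qquad N=aq .$$

Let $\Gamma$ be an $N\times N$ matrix with $\frac12I\preceq\Gamma\preceq I$. Draw $y_0,\dots,y_m$ independently from $\mathcal N(0,\Gamma)$. Independently, draw a uniformly distributed orthonormal $m$-frame $U=[u_1,\dots,u_m]$ in $\mathbb R^b$. Define

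$$z=\Big(\sqrt{b/m}\ \sum_{j=1}^m u_j\otimes y_j,\ \ \bar y_0\Big)\in\mathbb R^{pq},\tag{8}$$

where $\bar y_0$ consists of the first $(p-ab)q$ coordinates of $y_0$. The covariance of $z$ contains $b$ copies of $\Gamma$, but $z$ is built from only $m+1$ samples of $\mathcal N(0,\Gamma)$.

**Lemma 1.** *The vector (8) has $\frac12I\preceq\Sigma_0\preceq I$ and $\operatorname{rank}R_0\le r$. It satisfies (4) with $K=\sqrt3$, and (3) with $\kappa=3+6/m\le9$.*

*Proof:* See Appendix B. ∎

**Theorem 2** (Minimax Lower Bound). *Let $1\le\alpha\le2$, $K\ge2$, $\kappa\ge9$ and $n\ge1$, and let $\hat\Sigma$ be any estimator.*

1. *Under some law in $\mathcal T_{\alpha,K}(r)$, with probability at least $1/4$,*
$$\|\hat\Sigma-\Sigma_0\|_F^2\ge c\min\Big\{pq,\ \Big(\frac p{\sqrt r}\Big)^{\beta}\,\frac{rq^2}{n}\Big\}.$$
2. *Under some law in $\mathcal K_\kappa(r)$, with probability at least $1/4$,*
$$\|\hat\Sigma-\Sigma_0\|_F^2\ge c\min\Big\{pq,\ \frac{\kappa\sqrt r\,pq^2}{n}\Big\}.$$

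*In both cases $\frac12I\preceq\Sigma_0\preceq I$, and the factors in (1) can be taken symmetric.*

*Proof:* See Appendix C. ∎

### B. Minimax MSE Rate under Bounded Kurtosis

The bounds of Theorems 1 and 2 match, and attaining them does not require knowing $r$.

**Theorem 3.** *For all $n\ge1$, $p\le q$, $1\le r\le p^2$ and $\kappa\ge9$,*

$$c\min\Big\{pq,\frac{\kappa\sqrt r\,pq^2}{n}\Big\}\le\mathcal M_n(\mathcal K_\kappa(r))\le C\min\Big\{pq,\frac{\kappa\sqrt r\,pq^2}{n}\Big\}.$$

*A single polynomial-time estimator, which depends on $\kappa$ but not on $r$, attains the upper bound for every $r$.*

*Proof:* See Appendix D. ∎

Hence the normalized risk $\mathcal M_n/(pq)$ tends to zero if and only if $n/(\kappa\sqrt r\,q)\to\infty$. At $r=p^2$ the model imposes no structure, and the theorem returns the unstructured rate $\min\{pq,\kappa p^2q^2/n\}$.

### C. Rates between Sub-exponential and Sub-Gaussian Tails

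Lighter tails reduce the spectral norm of the permuted noise. The next result is the counterpart of [1, Thm. 3] under condition (4). It does not use the model (1).

**Theorem 4** (Spectral Norm of the Permuted Noise). *Assume (4) and $\|\Sigma_0\|_2\le1$. If $1\le\alpha<2$ and $n\ge p^{\beta-1}q$, then*

$$\mathbb E\|\Delta_n\|_2^2\le C_{\alpha,K}\,\frac{p^\beta q^2}{n}.$$

*If $\alpha=2$, then $\mathbb E\|\Delta_n\|_2^2\le C_K\,q^2\log^2(2q)/n$ for all $n\ge1$.*

*Proof:* See Appendix E. ∎

The proof uses the matrix concentration inequalities of [13], [14], which Lancien and Youssef [15] applied earlier to sums of tensor squares. These inequalities alone leave a logarithm when $n$ is close to $p^\beta$. We remove it by showing that the directions of large variance are almost orthogonal to all matrices of low rank.

**Theorem 5.** *Let $K\ge2$ and $1\le\alpha<2$. For all $n\ge 1$, $p\le q$ and $1\le r\le p^2$,*

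$$c\min\Big\{pq,\frac{r^{1-\beta/2}p^\beta q^2}{n}\Big\}\le\mathcal M_n(\mathcal T_{\alpha,K}(r))\le C_{\alpha,K}\min\Big\{pq,\frac{rp^\beta q^2}{n},\frac{\sqrt r\,pq^2}{n}\Big\}.$$

*For $\alpha=2$, the minimax risk is at most $C_K\,rq^2\log^2(2q)/n$.*

*Proof:* See Appendix F. ∎

For $\alpha=1$ the two sides agree for every $r$, so exponential tails give no better rate than four moments. For bounded $r$ they agree for every $\alpha\in[1,2)$, and the rate is $\min\{pq,\ p^{2/\alpha-1}q^2/n\}$.

For example, take $p=q$ and fix $r$. For $1\le\alpha<2$, the normalized risk vanishes exactly when $n/p^{2/\alpha-1}\to\infty$. For $\alpha=2$ it is enough that $n/\log^2(2p)\to\infty$. In this scale of tails, only sub-Gaussian tails avoid a polynomial loss.

## V. Examples

### A. A Sum of Kronecker Products on Which the Usual Penalty Fails

The linear dependence on $r$ in (5) reflects the actual behavior of PRLS when the penalty dominates the noise.

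**Theorem 6.** *Let $r=a^2$, where $a$ divides both $p$ and $q$, and let $q$ exceed an absolute constant. There is a law in $\mathcal T_{1,2}(r)\cap\mathcal K_9(r)$ under which, for every $n\ge1$, with probability at least $c$,*

$$\inf_{\lambda\ge2\|\Delta_n\|_2}\|\hat\Sigma_n^\lambda-\Sigma_0\|_F^2\ge c\min\Big\{pq,\frac{r\,pq^2}{n}\Big\}.$$

*Proof:* See Appendix G. ∎

For $n\ge rq$, this exceeds the minimax rate by a factor of order $\sqrt r$. It covers every penalty allowed by [1, Thm. 2], including penalties chosen with knowledge of $\Sigma_0$.

### B. A Block Toeplitz Covariance

Take $r=1$ in (8). The $i$th row of $X$ is $\sqrt{p/m}\sum_jU_{ij}y_j^T$. Thus a window of $p$ times is built from $m=\lceil p^{1-\beta}\rceil$ random spatial patterns with varying amplitudes. The rows are exchangeable and uncorrelated.

The covariance $I_p\otimes\Gamma$ is block Toeplitz and vanishes at every nonzero lag. It therefore meets the decay hypothesis of [1, Thm. 5] at every decay rate. For Gaussian data and large $n$, that theorem gives an error of $q^2/n$ up to logarithms. For the present family, the proof of Theorem 2 shows that every estimator has worst-case error at least $c\min\{pq,\ p^\beta q^2/n\}$.

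Every nonzero projection of these data is a scale mixture of Gaussians, so by Lemma 1 its kurtosis lies in $[3,3+6/m]$. For fixed $1<\alpha<2$, both $m$ and the loss factor $p^\beta$ tend to infinity with $p$. A polynomial loss therefore occurs even when the kurtosis of all projections tends uniformly to the Gaussian value.

## VI. Conclusion

For covariance matrices of separation rank $r$ and bounded spectral norm, the rate obtained for PRLS under Gaussian sampling cannot be extended to bounded kurtosis, or even to sub-exponential tails. The minimax rate under bounded kurtosis is (2). It is attained by truncating the data and thresholding at a level that decreases with $r$.

Two questions are left open. First, for $1<\alpha<2$ the bounds in Theorem 5 differ by a factor of at most a constant times $r^{\beta/2}$, and we do not know the correct power of $r$. Second, our upper bounds hold in mean square. We have not determined the optimal dependence on the confidence level.

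## Appendix A: Proof of Theorem 1

*1) Moments.* For any matrix $\Lambda$, the triangle inequality in $L_2$ and (3) give

$$\mathbb E|\Lambda z|^4\le\kappa\,(\mathbb E|\Lambda z|^2)^2.\tag{9}$$

Let $z',X'$ be an independent copy of $z,X$. Applying (9) first to $z'$ and then to $z$,

$$\mathbb E\|X'X^T\|_F^4\le\kappa\,\mathbb E\|X\Sigma_{(2)}^{1/2}\|_F^4\le\kappa^2\|\Sigma_{(2)}\|_F^4.\tag{10}$$

In the same way,

$$\mathbb E\|X^TX'\|_F^4\le\kappa^2\|\Sigma_{(1)}\|_F^4,\qquad\mathbb E\langle z,z'\rangle^4\le\kappa^2\|\Sigma_0\|_F^4.\tag{11}$$

*2) Thresholding below the noise level.* Let $d_s(M)$ be the Frobenius distance from $M$ to the spectral norm ball of radius $s$, so that

$$d_s(M)^2=\sum_k(\sigma_k(M)-s)_+^2 .$$

The function $d_s$ is convex and 1-Lipschitz in Frobenius norm. The map $\mathcal S_\lambda$ is a proximal map, so it is also 1-Lipschitz.

Given any matrix $\Delta$, let $\Delta'$ be its projection onto the ball of radius $\lambda/2$. Applying (5) to $R_0+\Delta'$ gives

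$$\|\mathcal S_\lambda(R_0+\Delta)-R_0\|_F\le\Big(e_r+\frac{(1+\sqrt2)^2}{4}\lambda^2r\Big)^{1/2}+d_{\lambda/2}(\Delta).\tag{12}$$

We use this with $\lambda=4\tau/n$, $Z_t=Y_t\mathbf 1\{|z_t|^2\le\tau\}$ and $\Delta=\frac1n\sum_tZ_t-R_0$.

*3) Bias.* By Cauchy–Schwarz, (11), Markov's inequality and (9),

$$\begin{aligned}\|\mathbb EZ_1-R_0\|_F^2&=\mathbb E\big[\langle z,z'\rangle^2\,\mathbf 1\{|z|^2>\tau\}\mathbf 1\{|z'|^2>\tau\}\big]\\&\le\kappa\|\Sigma_0\|_F^2\,\mathbb P(|z|^2>\tau)\le\frac{\kappa^2\|\Sigma_0\|_F^2(\operatorname{tr}\Sigma_0)^2}{\tau^2}.\end{aligned}\tag{13}$$

*4) Fluctuation.* Let $\varepsilon_t$ be independent random signs and put $M=\sum_t\varepsilon_tZ_t$. Symmetrization, applied to the convex function $d_{2\tau/n}^2$, gives

$$\Big\|d_{2\tau/n}\Big(\frac1n\sum_t(Z_t-\mathbb EZ_t)\Big)\Big\|_{L_2}\le\frac2n\|d_\tau(M)\|_{L_2}.\tag{14}$$

Form the block row $H=[Z_1,\dots,Z_n]$. Then

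$$MM^T=HH^T+O_1,\qquad O_1=\sum_{s<t}\varepsilon_s\varepsilon_t(Z_sZ_t^T+Z_tZ_s^T).$$

Let $O_2$ be $H^TH$ with its diagonal blocks set to zero. Those blocks have spectral norm at most $\tau^2$, because $\|Y_t\|_2=\|X_t\|_2^2\le|z_t|^2$. Since $HH^T$ and $H^TH$ have the same nonzero eigenvalues,

$$d_{\tau^2}(MM^T)\le\|O_1\|_F+d_{\tau^2}(H^TH)\le\|O_1\|_F+\|O_2\|_F .$$

For $\sigma\ge\tau$ we have $\sigma^2-\tau^2\ge2\tau(\sigma-\tau)$. Therefore

$$d_\tau(M)\le\frac{\|O_1\|_F+\|O_2\|_F}{2\tau}.\tag{15}$$

Now $\|Y_sY_t^T\|_F^2=\|X_sX_t^T\|_F^4$ and $\|Y_s^TY_t\|_F^2=\|X_s^TX_t\|_F^4$. The products $\varepsilon_s\varepsilon_t$ with $s<t$ are orthonormal. By (10) and (11),

$$\mathbb E\|O_1\|_F^2\le2n^2\kappa^2\|\Sigma_{(2)}\|_F^4,\qquad\mathbb E\|O_2\|_F^2\le n^2\kappa^2\|\Sigma_{(1)}\|_F^4 .$$

Together with (13)–(15), this yields $\|d_{\lambda/2}(\Delta)\|_{L_2}\le\sqrt2\,\kappa\Omega/\tau$.

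Finally, square (12) using $(x+y)^2\le2x^2+2y^2$ and take expectations. Since $8(1+\sqrt2)^2<47$, the theorem follows. ∎

## Appendix B: Proof of Lemma 1

Since $\mathbb Eu_ju_j^T=I_b/b$, the covariance of (8) is the leading $pq\times pq$ principal submatrix of $I_{b+1}\otimes\Gamma$. Its spectrum therefore lies in $[\frac12,1]$. Each of its $q\times q$ blocks is zero or one of the $a^2$ blocks of $\Gamma$, so $\operatorname{rank}R_0\le a^2\le r$.

Fix $v\ne0$, and reshape its first $bN$ coordinates into a $b\times N$ matrix $T$. Given $U$, the variable $\langle z,v\rangle$ is centered Gaussian with variance

$$\frac bm\operatorname{tr}(U^TT\Gamma T^TU)+\sigma_0^2,$$

where the constant $\sigma_0^2$ comes from $\bar y_0$. Diagonalize $T\Gamma T^T$. The conditional variance divided by $v^T\Sigma_0v$ is then a convex combination of the constant $1$ and of variables distributed as

$$\xi=\frac bm|U^Te|^2,\qquad e\text{ a fixed unit vector}.$$

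If $m<b$, then $|U^Te|^2$ has the $\mathrm{Beta}(m/2,(b-m)/2)$ law. If $m=b$, it equals $1$. In either case,

$$\xi\le\frac bm,\qquad\mathbb E\xi^j=\prod_{i=0}^{j-1}\frac{1+2i/m}{1+2i/b}.$$

Recall that $m\ge b^{1-\beta}$. For $j\le b$ we get $\|\xi\|_{L_j}\le1+2j/m\le3j^\beta$. For $j>b$ we get $\|\xi\|_{L_j}\le b^\beta\le j^\beta$.

For $s\ge2$, take $j=\lceil s/2\rceil\le s$. A standard Gaussian has $L_s$ norm at most $\sqrt s$, so

$$\|\langle z,v\rangle\|_{L_s}^2\le s\cdot3s^\beta\,v^T\Sigma_0v=3s^{2/\alpha}\,v^T\Sigma_0v .$$

Likewise, the kurtosis of $\langle z,v\rangle$ is at most $3\,\mathbb E\xi^2\le3(1+2/m)$. ∎

## Appendix C: Proof of Theorem 2

*1) Reduction.* Let $z$ be as in (8), and let $\eta$ be an independent Bernoulli variable with mean $\theta$. We observe copies of $\theta^{-1/2}\eta z$, which has the same covariance as $z$. For part 1 take $\theta=1$. For part 2 take $\alpha=1$ and $\theta=9/\kappa$. By Lemma 1, these laws lie in the required classes.

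Let $\Gamma,\Gamma'$ have spectra in $[\frac12,1]$. The eigenvalues $\mu_i$ of $\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}$ are at least $\frac12$, so

$$\mathrm{KL}\big(\mathcal N(0,\Gamma),\mathcal N(0,\Gamma')\big)=\tfrac12\sum_i(\mu_i-1-\log\mu_i)\le\tfrac12\sum_i(\mu_i-1)^2\le2\|\Gamma-\Gamma'\|_F^2 .$$

By data processing and convexity, the laws $P_\Gamma$ of the whole sample satisfy

$$\mathrm{KL}(P_\Gamma,P_{\Gamma'})\le2\nu\|\Gamma-\Gamma'\|_F^2,\qquad\nu=\theta n(m+1).\tag{16}$$

Given $\hat\Sigma$, let $\hat\Gamma$ be the average of its first $b$ diagonal blocks of size $N\times N$. By convexity,

$$\|\hat\Sigma-\Sigma_0\|_F^2\ge b\,\|\hat\Gamma-\Gamma\|_F^2.\tag{17}$$

*2) Packing.* Consider the symmetric $N\times N$ sign matrices $S$ whose $q\times q$ blocks are all symmetric. They have $D=a(a+1)q(q+1)/4\ge N^2/4$ free signs, each occupying at most four entries.

For uniformly random $S$ and unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(x^TSy>t)\le e^{-t^2/8}$. A union bound over two $\frac14$-nets, each of size at most $9^N$, shows that at least half of these matrices have $\|S\|_2\le13\sqrt N$.

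A Hamming ball of radius $D/4$ contains a fraction at most $e^{-D/8}$ of all sign patterns. Greedy selection therefore gives at least $\frac12e^{N^2/32}$ matrices such that, for distinct $S,S'$,

$$\|S\|_2\le13\sqrt N,\qquad N^2/4\le\|S-S'\|_F^2\le4N^2 .$$

*3) Testing.* Put $\delta=\frac1{52}\max(N,\nu)^{-1/2}$.

If $N\ge8$, use the hypotheses $\Gamma=\frac34I+\delta S$, whose spectra lie in $[\frac12,1]$. By (16), all pairwise divergences are at most $N^2/338$. By Fano's inequality [16], every test has worst-case error probability at least

$$1-\frac{N^2/338+\log2}{N^2/32-\log2}\ge\frac14 .$$

If $N<8$, use the two hypotheses $\Gamma=(\frac34\pm\delta)I$. Their divergence is below $\frac12$, so Pinsker's inequality gives the same conclusion.

In both cases the hypotheses are at least $\delta N/2$ apart in Frobenius norm. Hence, under one of them, $\|\hat\Gamma-\Gamma\|_F\ge\delta N/4$ with probability at least $\frac14$. On that event, (17) gives

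$$\|\hat\Sigma-\Sigma_0\|_F^2\ge c\min\{bN,\ bN^2/\nu\}.$$

We have $bN\ge pq/2$, $a^2\ge r/4$, $b\ge p/(2\sqrt r)$ and $m+1\le3b^{1-\beta}$. Thus

$$\frac{bN^2}\nu\ge\frac{a^2q^2b^\beta}{3\theta n}\ge\frac1{24}\Big(\frac p{\sqrt r}\Big)^\beta\frac{rq^2}{\theta n},$$

which proves both parts.

The blocks of each hypothesis satisfy $\Gamma(i,j)=\Gamma(j,i)=\Gamma(i,j)^T$. Grouping the terms $(i,j)$ and $(j,i)$ gives an expansion (1) with symmetric factors. ∎

## Appendix D: Proof of Theorem 3

The lower bound is part 2 of Theorem 2. For $n=1$ the zero estimator gives the upper bound.

For $n\ge2$, split the sample into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor\ge n/3$. From the first part, compute the $p^2$ estimators (6) with

$$\tau^2=3n_1\kappa pq^2/\sqrt j,\qquad j=1,\dots,p^2.$$

By Theorem 1 and (7), the one with $j=r$ has risk at most $153\,\kappa\sqrt r\,pq^2/n_1$.

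Let $\Pi$ be the orthogonal projection onto the linear span of these $p^2$ matrices. Let $\hat S$ be the SCM of the second part. Then

$$\|\Pi\hat S-\Sigma_0\|_F^2=\|\Pi\Sigma_0-\Sigma_0\|_F^2+\|\Pi(\hat S-\Sigma_0)\|_F^2 .$$

The first term is at most the squared error of the estimator with $j=r$. For the second, put $Q=\mathbb E[\operatorname{vec}(zz^T)\operatorname{vec}(zz^T)^T]$. By (11),

$$\|Q\|_F=(\mathbb E\langle z,z'\rangle^4)^{1/2}\le\kappa pq.\tag{18}$$

Since $\|\Pi\|_F\le p$, the conditional mean of the second term is at most $\operatorname{tr}(\Pi Q)/n_2\le\kappa p^2q/n_2$. Hence $\Pi\hat S$ has risk at most $C\kappa\sqrt r\,pq^2/n$.

Finally, project $\Pi\hat S$ onto the convex set $\{0\preceq\Sigma\preceq I\}$. This does not increase the error, and it makes the squared error at most $pq$. ∎

## Appendix E: Proof of Theorem 4

In this appendix, $\lesssim$ hides constants depending only on $\alpha$ and $K$. Put

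$$h=p^\beta,\qquad\gamma=h^{\beta/4},\qquad\ell=\log(3q^2).$$

In all cases of the theorem $n\ge h$, and so $hq\le q\sqrt{nh}$.

*1) Matrix inequalities.* Let $Z_1,\dots,Z_n$ be i.i.d. copies of a $p^2\times q^2$ random matrix $Z$, and let $\varepsilon_t$ be independent signs. Suppose that $\|Z\|_2\le\rho$ almost surely, and that

$$n\max(\|\mathbb EZZ^T\|_2,\|\mathbb EZ^TZ\|_2)\le\sigma^2,\qquad n\,\mathbb E\langle Z,M\rangle^2\le w^2\|M\|_F^2\ \text{ for all }M.$$

Write $\mathsf N(Z)=\mathbb E\|\sum_t\varepsilon_tZ_t\|_2$. We apply three known results to the self-adjoint dilations of the summands.

The sharp matrix concentration theorem [13, Sec. 2.3.2] gives

$$\mathsf N(Z)\le2\sigma+C\big(w^{1/2}\sigma^{1/2}\ell^{3/4}+\rho^{1/3}\sigma^{2/3}\ell^{2/3}+\rho\ell\big).$$

By Young's inequality,

$$\mathsf N(Z)\lesssim\sigma+w\ell^{3/2}+\rho\ell^2.\tag{19}$$

The matrix Bernstein inequality [17, Thm. 6.1.1] gives

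$$\mathsf N(Z)\lesssim\sigma\sqrt\ell+\rho\ell.\tag{20}$$

For independent self-adjoint $W_t$ and $\theta>0$, the bound [17, Thm. 3.6.1] states that

$$\mathbb E\lambda_{\max}\Big(\sum_tW_t\Big)\le\theta^{-1}\log\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{\theta W_t}\Big).$$

Take $\theta=x/\rho$ and use $\cosh(\theta y)\le1+e^xy^2/\rho^2$ for $|y|\le\rho$. This gives

$$\mathsf N(Z)\le\frac\rho x\Big(\ell+\frac{e^x\sigma^2}{\rho^2}\Big)\quad\text{for every }x>0.\tag{21}$$

*2) Restrictions of $X$.* Let $k\le p$. Let $U\in\mathbb R^{p\times k}$ and $U'\in\mathbb R^{q\times k}$ be fixed matrices with orthonormal columns. We claim that

$$\big\|\,\|U^TX\|_2^2\,\big\|_{L_{2k}}+\big\|\,\|XU'\|_2^2\,\big\|_{L_{2k}}\lesssim k^\beta q.\tag{22}$$

Cut $U^TX$ into at most $2q/k$ blocks $G$, each with $k$ rows and at most $k$ columns. The norm $\|G\|_2$ is at most twice the maximum of $x^TGy$ over at most $81^k$ pairs of unit vectors. By (4),

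$$\big\|\,\|G\|_2\big\|_{L_{4k}}\le6K(4k)^{1/\alpha}.$$

Since $\|U^TX\|_2^2\le\sum_G\|G\|_2^2$, the first bound in (22) follows. The second follows by cutting $XU'$ into groups of rows.

*3) Variances.* Put $V_1=\mathbb EYY^T$ and $V_2=\mathbb EY^TY$. If $A\in\mathbb R^{p\times p}$ has rank at most $k$, choose $U$ as above with $A=UU^TA$. Then $\|X^TAX\|_F\le\|U^TX\|_2\|AX\|_F$, and $\mathbb E\|AX\|_F^2\le q\|A\|_F^2$. Cauchy–Schwarz, (9) and (22) give the first of the bounds

$$\langle A,V_1A\rangle\lesssim k^\beta q^2\|A\|_F^2,\qquad\langle B,V_2B\rangle\lesssim k^\beta q^2\|B\|_F^2.\tag{23}$$

The second holds for $B\in\mathbb R^{q\times q}$ of rank at most $k$, by the same argument.

For general $B$, use $\|XBX^T\|_F\le\|X\|_2\|BX^T\|_F$ and (22) with $U=I_p$. Together with (23) for $k=p$, this shows

$$\|V_1\|_2+\|V_2\|_2\lesssim hq^2 .$$

*4) Truncation.* Let $\mathcal E$ be the event that $\|X\|_2^2\le C_1hq$ and $|z|^2\le C_1\gamma pq$, where $C_1\ge1$ is large in terms of $\alpha,K$. By (22) with $k=p$ and Markov's inequality, the first condition fails with probability at most $e^{-2p}$.

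If $\alpha=2$, the first condition implies the second. If $\alpha<2$, take $s=16/\beta^2$. By (4), $\||z|^2\|_{L_s}\lesssim pq$, so the second condition fails with probability at most $\gamma^{-s}=p^{-4}$.

Thus $\mathbb P(\mathcal E^c)\lesssim p^{-4}$, and by Cauchy–Schwarz,

$$\mathbb E\Big\|\sum_t\varepsilon_tY_t\mathbf 1_{\mathcal E_t^c}\Big\|_F^2=n\,\mathbb E\big[|z|^4\mathbf 1_{\mathcal E^c}\big]\lesssim nq^2 .$$

Set $Z=Y\mathbf 1_{\mathcal E}$. By step 3 and (18), its parameters can be taken to satisfy

$$\rho=C_1hq,\qquad\sigma^2\lesssim nhq^2,\qquad w^2\lesssim npq .$$

The Hoffmann-Jørgensen inequality [18, Ch. 6] bounds the $L_2$ norm of $\|\sum_t\varepsilon_tZ_t\|_2$ by $C(\mathsf N(Z)+\rho)$. After symmetrization we obtain

$$n^2\,\mathbb E\|\Delta_n\|_2^2\lesssim\mathsf N(Z)^2+nhq^2 .$$

For $\alpha=2$, inequality (20) gives $\mathsf N(Z)\lesssim q\sqrt n\,\ell$, which proves that case. It remains to show that $\mathsf N(Z)\lesssim q\sqrt{nh}$ when $\alpha<2$.

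*5) The case $n\ge h\ell^4$.* We have $\ell^3\lesssim q^\beta$ and $pq^\beta\le p^\beta q$. Hence, for every $n$,

$$w\ell^{3/2}\lesssim q\sqrt{nh}.\tag{24}$$

When $n\ge h\ell^4$, we also have $\rho\ell^2\lesssim q\sqrt{nh}$. So (19) gives the claim.

*6) The case $hq/p\le n<h\ell^4$.* Here $q\le p\ell^4$, which forces $\ell\lesssim\log(2p)$. If $p=1$, then $\ell\lesssim1$ and (19) suffices. If $p\ge2$, then

$$\ell\lesssim\log\gamma,\qquad\ell^4\lesssim\sqrt\gamma.\tag{25}$$

Let $P_i$ be the spectral projection of $V_i$ onto its eigenvalues above $hq^2/\gamma$. Then $P_i\preceq\gamma V_i/(hq^2)$. Take $k=\lceil p/\sqrt h\rceil\le p$, so that $(k/p)^\beta\le2\gamma^{-2}$. By (23), all $A$ and $B$ of rank at most $k$ satisfy

$$\|P_1A\|_F\lesssim\gamma^{-1/2}\|A\|_F,\qquad\|P_2B\|_F\lesssim\gamma^{-1/2}\|B\|_F.\tag{26}$$

Let $\bar X$ be a best rank-$k$ approximation of $X$, and put $\bar Y=\bar X\otimes\bar X$. The ranges of $\bar Y$ and $\bar Y^T$ consist of matrices of rank at most $k$. So on $\mathcal E$, (26) gives

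$$\|P_1\bar Y\|_2+\|\bar YP_2\|_2\lesssim hq/\sqrt\gamma .$$

Also on $\mathcal E$, since $\gamma^2\le\sqrt h$,

$$\|X-\bar X\|_2^2\le|z|^2/k\lesssim\gamma q\sqrt h\le hq/\gamma .$$

Hence $\|Y-\bar Y\|_2\le2\|X\|_2\|X-\bar X\|_2\lesssim hq/\sqrt\gamma$. We conclude that, almost surely,

$$\|P_1Z\|_2+\|ZP_2\|_2\lesssim hq/\sqrt\gamma.\tag{27}$$

Split $Z=Z'+Z''$, where

$$Z''=(I-P_1)Z(I-P_2),\qquad Z'=P_1Z+(I-P_1)ZP_2 .$$

For $Z''$ we may take $\rho=C_1hq$ and $\sigma^2=nhq^2/\gamma$, so that $\sigma^2/\rho^2\le\ell^4/\gamma$. By (21) with $x=\frac12\log\gamma$, and by (25),

$$\mathsf N(Z'')\lesssim\frac{hq}{\log\gamma}\Big(\ell+\frac{\ell^4}{\sqrt\gamma}\Big)\lesssim hq .$$

For $Z'=Z-Z''$ we still have $\sigma^2\lesssim nhq^2$. The parameter $w$ does not increase, because $Z\mapsto Z'$ is an orthogonal projection for the Frobenius inner product. By (27) we may take $\rho\lesssim hq/\sqrt\gamma$. Then (19), (24) and (25) give $\mathsf N(Z')\lesssim q\sqrt{nh}+hq$.

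Adding the two bounds and using $hq\le q\sqrt{nh}$ completes the proof. ∎

## Appendix F: Proof of Theorem 5

The lower bound is part 1 of Theorem 2. The first and third terms of the upper bound follow from Theorem 3, since $\mathcal T_{\alpha,K}(r)\subset\mathcal K_{(4K)^4}(r)$.

For the second term we may assume $n\ge p^{\beta-1}q$, since otherwise that term exceeds $pq$. Use PRLS with $\lambda=2\sigma_{r+1}(\hat R_n)$, taking $\lambda=0$ if $r=p^2$. Then $\mathcal S_\lambda(\hat R_n)$ has rank at most $r$. By Weyl's inequality, its spectral distance from $\hat R_n$ is at most $\sigma_{r+1}(\hat R_n)\le\|\Delta_n\|_2$.

The permuted error therefore has rank at most $2r$ and spectral norm at most $2\|\Delta_n\|_2$. So

$$\|\hat\Sigma_n^\lambda-\Sigma_0\|_F^2\le8r\|\Delta_n\|_2^2 .$$

Theorem 4 now gives the second term, and also the bound for $\alpha=2$. ∎

## Appendix G: Proof of Theorem 6

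*1) The law.* With $E_{ij}$ the $a\times a$ matrix units, put

$$F=\sum_{i,j=1}^a(E_{ij}\otimes I_{p/a})\otimes(E_{ji}\otimes I_{q/a}).$$

This matrix is symmetric and orthogonal. It satisfies $\operatorname{tr}F\ge0$ and $\|\mathcal R(F)\|_2=\sqrt{pq/r}$.

Let $z=\frac12u\otimes y+g$. Here $u$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$, $y\sim\mathcal N(0,I_q)$ and $g\sim\mathcal N(0,\frac14(I+F))$, all independent. Then $\Sigma_0=\frac12I+\frac14F$, so $\|\Sigma_0\|_2\le1$. Its left Kronecker factors lie in the span of the $r$ matrices $E_{ij}\otimes I_{p/a}$, so $\operatorname{rank}R_0\le r$.

The argument of Appendix B, with $b=p$, $m=1$ and $g$ supplying the constant part of the variance, places this law in $\mathcal T_{1,2}(r)\cap\mathcal K_9(r)$. Moreover,

$$\|R_0\|_F\le\sqrt{pq},\qquad\|R_0\|_*\ge\frac{\operatorname{tr}(\Sigma_0F)}{\|\mathcal R(F)\|_2}\ge\frac{\sqrt{rpq}}4 .$$

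*2) A deterministic bound.* Fix $\lambda\ge2\|\Delta_n\|_2$, and put

$$\hat R=\mathcal S_\lambda(\hat R_n),\qquad J=\hat R_n-\hat R,\qquad E=\hat R-R_0=\Delta_n-J .$$

By Weyl's inequality $\operatorname{rank}\hat R\le r$, so $\|E\|_*\le\sqrt{2r}\|E\|_F$. Soft thresholding gives $\|J\|_2\le\lambda/2$ and $\langle J,\hat R\rangle=\frac\lambda2\|\hat R\|_*$. Therefore

$$\langle J,R_0\rangle=\langle J,\hat R\rangle-\langle J,E\rangle\ge\lambda\big(\tfrac12\|R_0\|_*-\|E\|_*\big).$$

If $\|E\|_F\le\sqrt{pq}/23$, the right side is at least $\lambda\sqrt{rpq}/16$. Also $\sqrt{pq}\,\|E\|_F\ge\langle J-\Delta_n,R_0\rangle$. So for every such $\lambda$,

$$\|E\|_F\ge\min\Big\{\frac{\sqrt{pq}}{23},\ \frac{\sqrt r}8\|\Delta_n\|_2-\frac{|\langle\Delta_n,R_0\rangle|}{\sqrt{pq}}\Big\}.\tag{28}$$

*3) The noise.* Applying $\Delta_n^T$ to $I_p/\sqrt p$ shows that $\|\Delta_n\|_2\ge W$, where

$$W=\frac1{\sqrt p}\Big\|\frac1n\sum_tX_t^TX_t-\Sigma_{(2)}\Big\|_F .$$

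The conditional mean $\mathbb E[X^TX\mid y]$ equals $\frac p4yy^T$ plus a constant matrix, and $\mathbb E\|yy^T-I\|_F^2=q(q+1)$. Hence $\mathbb EW^2\ge pq^2/(16n)$.

For i.i.d. centered Euclidean vectors $\zeta_t$, expanding the fourth power gives $\mathbb E|\sum_t\zeta_t|^4\le3n^2\,\mathbb E|\zeta_1|^4$. Since $\|X^TX\|_F\le|z|^2$ and $\mathbb E|z|^8\le C(pq)^4$, we get $\mathbb EW^4\le C(pq^2/n)^2$. By the Paley–Zygmund inequality, there is an absolute $c_0>0$ such that $W^2\ge pq^2/(32n)$ with probability at least $2c_0$.

Finally, $\mathbb E\langle\Delta_n,R_0\rangle^2\le\mathbb E|z|^4/n\le9p^2q^2/n$. By Markov's inequality, outside an event of probability at most $c_0$,

$$\frac{|\langle\Delta_n,R_0\rangle|}{\sqrt{pq}}\le3\sqrt{\frac{pq}{c_0n}} .$$

For $q$ above an absolute constant, this is at most half of $\frac{\sqrt r}8\sqrt{pq^2/(32n)}$. Substituting into (28) proves the theorem with probability at least $c_0$. ∎
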